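# MARKOV DENSITIES WITH GAUSSIAN CLIQUE MARGINALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a strictly positive density is Markov over a finite graph and that its clique marginals are Gaussian. We prove that the density is itself Gaussian whenever no clique has more than three vertices. Neither continuity nor integrability of the potentials is assumed. The number three is best possible: we construct a graph with cliques of four vertices which carries strictly positive non-Gaussian Markov densities under which the variables in each clique are independent and standard normal. These densities are Borel functions, and we do not claim that they are continuous. The first result is proved by hypercontractivity, and the second by an inductive construction followed by an I-projection.

*AMS subject classifications.* Primary 62H22; secondary 62E10, 60G60.

*Key words and phrases.* Markov property, prescribed marginals, covariance selection, characterisation of normality, I-projection.

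## 1. Introduction

Speed and Kiiveri (1986), following Dempster (1972), study the problem of finding a density with prescribed Gaussian marginals on the cliques of a graph. Their Theorem 1 shows that if the marginals come from a positive definite matrix, exactly one *Gaussian* Markov density has them. Later accounts, such as Uhler (2017) and Højsgaard and Lauritzen (2021), also work within the Gaussian family. We ask how far the uniqueness extends outside it. Must a positive Markov density with Gaussian clique marginals be Gaussian?

Without the Markov property there are familiar counterexamples [Stoyanov (1987)]. With it, the answer is known to be yes in two cases. Over a triangulated graph a Markov density is an explicit function of its clique marginals [Dawid and Lauritzen (1993)]. Over any graph, a density whose potentials are integrable is an I-projection, and this identifies it [Csiszár (1975, Theorem 3.1)].

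In the related problem with two disjoint marginals, uniqueness holds without integrability [Beurling (1960)]. With more marginals there is a real obstacle, because the expectation of a sum of three nonintegrable variables is not determined by their separate laws [Simons (1977)]. We know of no earlier work deciding whether Gaussian marginals exclude this behaviour.

The answer depends on the size of the cliques. Section 2 states the two theorems. In Section 3 we prove that the answer is yes when cliques have at most three vertices. In Section 4 we show that it can be no when they have four, even if the prescribed marginals are those of independent standard normal variables. Section 5 relates the results to I-divergence geometry and notes what remains open.

## 2. Markov densities with prescribed marginals

Let $G$ be a simple graph with finite vertex set $V$. A *clique* is a maximal set of pairwise adjacent vertices, and $\partial v$ is the set of neighbours of $v$. For $a\subseteq V$ we write $x_a=(x_v:v\in a)$ and $a'=V\setminus a$, and $p_a$ is the marginal of $p$ on $a$. A density and its measure share one symbol.

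Given a family $\mathscr C$ of nonempty subsets of $V$, a *$\mathscr C$-sum* is a function of the form

$$f(x)=\sum_{c\in\mathscr C}\varphi_c(x_c),\tag{1}$$

where the *potentials* $\varphi_c$ are measurable and real valued. The representation (1) is not unique. When $\mathscr C$ is the class of cliques we speak of a *clique sum*. A *Markov density* over $G$ is a probability density on $\mathbb R^V$ whose logarithm is a clique sum.

For strictly positive densities this is equivalent, up to null sets, to each of the usual Markov properties. That is the Hammersley–Clifford theorem [Lauritzen (1996, Chapter 3)], which rests on the identity

$$f(x)=\sum_{a\subseteq V}\Delta_af(x,y),\qquad \Delta_af(x,y)=\sum_{b\subseteq a}(-1)^{|a\setminus b|}f(x_b,y_{b'}).\tag{2}$$

Continuity is not needed for the equivalence. The pairwise Markov property of $q$ makes $\Delta_a\log q$ vanish for almost all $(x,y)$ unless $a$ lies in a clique, and almost any $y$ can then be fixed.

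**THEOREM 1.** *Suppose that every clique of $G$ has at most three vertices. If a Markov density over $G$ has Gaussian clique marginals, then it is Gaussian.*

**THEOREM 2.** *There is a finite graph $G_0$, all of whose cliques have four vertices, with the following property. Let $p$ be the $N(0,I)$ density. For every $\varepsilon>0$ there is a Markov density $q$ over $G_0$ such that*

(i) *$q_c=p_c$ for every clique $c$, and $q$ has covariance matrix $I$;*

(ii) *$q$ is not Gaussian, and some Borel set has probability greater than $1-\varepsilon$ under $q$ and less than $\varepsilon$ under $p$.*

Theorem 1 covers all cycles, all three-colourable graphs, and all finite parts of the cubic and triangular lattices. The next example, in the spirit of Moussouris (1974), shows that conditional independence without positivity would not suffice.

**EXAMPLE 1.** Let $Z_1,Z_3$ be independent and uniform on $\mathbb Z_3$, and put $Z_2=Z_1+Z_3$ and $Z_4=Z_1+2Z_3$. Given $Z$, draw the $X_i$ independently, with $X_i$ standard normal conditioned to lie in its $Z_i$th tertile. Neighbours on the cycle $1,2,3,4$ are then independent and standard normal. Each opposite pair determines $Z$, so the global Markov property holds. The density vanishes on an open set and is not Gaussian.

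Both proofs use a standard consequence of (2). For closure questions of this kind see Rüschendorf and Thomsen (1993).

**LEMMA 1.** *Let $P$ be a product probability measure on a product of measurable spaces indexed by $V$, and let $f_k$ be $\mathscr C$-sums.*

(i) *If $f_k$ converges almost everywhere to a finite limit, the limit agrees almost everywhere with a $\mathscr C$-sum.*

(ii) *If $f_k\to0$ in probability, the $f_k$ have representations whose potentials tend to zero in probability.*

**PROOF.** For a $\mathscr C$-sum, only the sets $a$ contained in a member of $\mathscr C$ contribute to (2). If $X,Y$ are independent with law $P$, each $(X_b,Y_{b'})$ has law $P$. For (i), Fubini's theorem therefore allows us to fix $y$ and pass to the limit in (2). For (ii), choose $y_k$ at which $\sum_a\mathbb E\min(1,|\Delta_af_k(X,y_k)|)$ is no greater than its average over $y$. □

## 3. Cliques of at most three vertices

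The plan is to show that $\log(q/p)$, where $p$ is the Gaussian solution, has representations with light tails. We do this by repeatedly moving large values from one potential to another.

### 3.1. Tails of potentials

Let $p$ be a nonsingular Gaussian law on $\mathbb R^V$, let $\mathscr C$ have $N$ members, and let $\mu$ be any probability measure with $\mu_c=p_c$ for $c\in\mathscr C$. For a $\mathscr C$-sum $f$ and $t>0$ put

$$\tau(t)=\inf\sum_c p(|\varphi_c|>t),\qquad \nu(t)=p(f>t)+\mu(f<-t),$$

the infimum being over all representations (1). Both functions decrease to zero, and $\tau\le N$. Constants below may depend on $\mathscr C$ and on the covariance matrix of $p$. They never depend on its mean, or on $\mu$, $f$ or $t$.

**LEMMA 2.** (i) *Every representation of $f$ satisfies*

$$\tau(Nt)\le N\Big\{\sum_cp(\varphi_c>t)+\mu(f<-t)\Big\}.$$

(ii) *If $\tau'>\tau(t)$, there is a set $A$, of probability at least $1-\tau'$ under both $p$ and $\mu$, such that $|f|\le Nt$ on $A$ and*

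$$\Big|\int_Af\,dp-\int_Af\,d\mu\Big|\le2Nt\tau'.$$

**PROOF.** (i) If $f\ge-t$ and all $\varphi_c\le t$, then all $\varphi_c\ge-Nt$. The expression in braces bounds the $\mu$-probability that this hypothesis fails, and each $\varphi_c$ has the same law under $p$ and $\mu$.

(ii) Take a representation with $\sum p(|\varphi_c|>t)<\tau'$, and let $A$ be the set where all $|\varphi_c|\le t$. The function $\sum\varphi_c1\{|\varphi_c|\le t\}$ equals $f$ on $A$, is bounded by $Nt$, and has the same integral under $p$ and $\mu$. □

We use Nelson's (1973) hypercontractive inequality in the following form [see Janson (1997, Chapter 5)]. If $(U,W)$ is a nonsingular Gaussian vector and $r<1$ is the largest canonical correlation between $U$ and $W$, then

$$\mathbb P(U\in A,W\in B)\le\{\mathbb P(U\in A)\mathbb P(W\in B)\}^{1/(1+r)}.$$

Thus, for some $\gamma>0$,

$$\mathbb P(U\in A,\,W\in B)\le\max\{\mathbb P(U\in A),\mathbb P(W\in B)\}^{1+\gamma}.\tag{3}$$

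Only finitely many covariance matrices will occur, so one $\gamma$ serves throughout.

There is a conditional version. Let events $A$, $B$, $D$ depend on $X_a$, $X_b$, $X_{a\cap b}$ respectively. Suppose that on $D$ both $A$ and $B$ have conditional probability at most $\theta$ given $X_{a\cap b}$. Applying (3) conditionally gives

$$p(A\cap B\cap D)\le\theta^\gamma\{p(A)+p(B)\}.\tag{4}$$

The next lemma makes large *positive* values of the potentials rare.

**LEMMA 3.** *Suppose that the members of $\mathscr C$ have at most $d$ elements, where $d\ge2$. For every $\eta>0$ there are constants $\theta_0\in(0,1)$ and $C$ with the following property. Given a representation (1) and $t>0$, put $E_c=\{|\varphi_c|>t\}$ and $\sigma=\sum p(E_c)$. If*

$$p(E_c\mid X_b)\le\theta_0\quad\text{whenever }b\subseteq c\text{ and }|b|\le d-2,\tag{5}$$

*then $f$ has a representation $\sum\psi_c$ with*

$$\sum_cp(\psi_c>Nt)\le\eta\sigma+Cp(f>t).$$

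**PROOF.** Let $\theta,\varepsilon\in(0,1)$, to be chosen later. Let $\mathscr B$ be the family of $(d-1)$-element subsets of members of $\mathscr C$. For $b\in\mathscr B$, let $T_b$ be the event that $p(E_c\mid X_b)>\theta$ for some $c\supseteq b$.

By Markov's inequality $p(T_b)\le\sigma/\theta$. By (5), the conditional probability of $T_b$ given the variables in any proper subset of $b$ is at most $N\theta_0/\theta$. Hence (4) shows that any two of the events $E_c$, $T_b$ whose index sets share at most $d-2$ elements have an intersection of probability at most $\zeta\sigma$, where

$$\zeta=2\theta^{-1}(N\theta_0/\theta)^\gamma .$$

For $b\in\mathscr B$ and $c\supseteq b$ define the conditional quantile

$$m_{bc}(x_b)=\inf\{m:p(\varphi_c>m\mid X_b=x_b)\le\varepsilon\}.$$

Given $X_b$, each event $\{\varphi_c\ge m_{bc}\}$ has probability at least $\varepsilon$. These events depend on distinct single coordinates, except that the event for $c=b$ is certain. Their intersection therefore has probability at least $\varepsilon^N$ under the product of the one-dimensional conditional laws. The joint conditional law is a translate of a fixed nonsingular Gaussian law. By absolute continuity it gives the intersection probability at least some $\delta=\delta(\varepsilon)>0$.

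Let $T_b^*$ be the part of $T_b$ on which $\sum_{c\supseteq b}m_{bc}\le Nt$. On $T_b\setminus T_b^*$ we have $\sum_{c\supseteq b}\varphi_c>Nt$ with conditional probability at least $\delta$. When this happens, either $f>t$ or some $E_c$ with $c\not\supseteq b$ occurs. Consequently

$$p(T_b\setminus T_b^*)\le\delta^{-1}\{p(f>t)+N\zeta\sigma\}.\tag{6}$$

Write $\bar m_b$ for the average of the $m_{bc}$ over $c\supseteq b$, and set

$$\psi_c=\varphi_c-\sum_{b\in\mathscr B,\ b\subseteq c}1_{T_b^*}\,(m_{bc}-\bar m_b).$$

Then $\sum\psi_c=f$, and $\bar m_b\le Nt$ on $T_b^*$. If $\psi_c>Nt$, at least one of the following holds.

(a) Two different events $T_b$ occur. This has probability at most $|\mathscr B|^2\zeta\sigma$.

(b) Some $T_b\setminus T_b^*$ occurs. This is bounded by (6).

(c) Exactly one $T_b$ with $b\subseteq c$ occurs, and so does $T_b^*$. Then $\varphi_c>m_{bc}$, so this case has probability at most $d\varepsilon\sigma/\theta$.

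(d) No $T_b$ with $b\subseteq c$ occurs. Then $\varphi_c>Nt$, so either $f>t$ or $E_c\cap E_{\tilde c}$ occurs for some $\tilde c\ne c$. If $|c\cap\tilde c|\le d-2$, that intersection has probability at most $\zeta\sigma$. Otherwise $b=c\cap\tilde c$ belongs to $\mathscr B$, and (4) on the complement of $T_b$ gives the bound $\theta^\gamma\sigma$.

Choosing first $\theta$, then $\varepsilon$, and finally $\theta_0$ sufficiently small completes the proof. □

### 3.2. Pair interactions

The following estimate will be applied in the neighbourhood of a vertex, after conditioning on the value at that vertex. It is therefore important that it is uniform and that $\mu$ need not be Markov.

**PROPOSITION 1.** *If the members of $\mathscr C$ have at most two elements, there is a constant $C_0$ such that*

$$\tau(st)\le C_0\{s^{-2}\tau(t)+\nu(t)\}\qquad(s\ge1,\ t>0).\tag{7}$$

**PROOF.** We may take $p$ to be centred. Put $B=2N^2$. For $d=2$, condition (5) says only that $p(E_c)\le\theta_0$. Lemma 3 with $\eta=1/(NB^2)$, followed by Lemma 2(i), gives constants $\theta_0,C_1$ such that

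$$\tau(t)<\theta_0\quad\text{implies}\quad\tau(Bt)\le B^{-2}\tau(t)+C_1\nu(t).$$

If $\tau(t)<\theta_0$ and $\nu(t)\le\theta_0/(2C_1)$, this can be iterated to give

$$\tau(B^kt)\le B^{-2k}\tau(t)+2C_1\nu(t)\qquad(k\ge0).\tag{8}$$

We claim that there are $s_0\ge1$ and $\delta_0>0$ such that $\nu(t)\le\delta_0$ implies $\tau(s_0t)<\theta_0$. If not, there are $f_n,\mu_n,t_n$ with $\nu_n(t_n)\to0$ and $\tau_n(nt_n)\ge\theta_0$. Each $\tau_n$ decreases to zero, so we may rescale $f_n$ and $t_n$ to obtain

$$\tau_n(1)<\theta_0\le\tau_n(1/2),\qquad t_n\to0 .$$

Fix $k$. By (8), $\tau_n(B^k)<2B^{-2k}$ for large $n$. Let $A_n$ be the set given by Lemma 2(ii) with $t=B^k$ and $\tau'=2B^{-2k}$. Both $\int_{A_n}f_n^+\,dp$ and $\int_{A_n}f_n^-\,d\mu_n$ are at most $t_n+NB^k\nu_n(t_n)$, which tends to zero. Hence

$$\limsup_n\int_{A_n}|f_n|\,dp\le4NB^{-k},\qquad p(A_n)\ge1-2B^{-2k}.$$

As $k$ is arbitrary, $f_n\to0$ in $p$-probability. Since $p$ is equivalent to a product measure, Lemma 1(ii) gives $\tau_n(1/2)\to0$. This contradiction proves the claim.

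We may assume $\delta_0\le\theta_0/(2C_1)$. If $\nu(t)>\delta_0$ or $s<s_0$, then (7) is immediate for large $C_0$. In the remaining case apply (8) at $s_0t$, with $k$ the largest integer for which $B^ks_0\le s$. □

### 3.3. Proof of Theorem 1

Let $q$ be the given density. Isolated vertices contribute independent Gaussian factors, so we assume there are none. We also take $q$ to be centred.

The covariance matrix of $q$ is finite and positive definite. By Theorem 1 of Speed and Kiiveri (1986), there is a positive definite $K$ which agrees with it on every clique and whose inverse vanishes at nonadjacent pairs. Let $p$ be the $N(0,K)$ density. Then $p_c=q_c$ for each clique, and $f=\log(q/p)$ is a clique sum. We use Section 3.1 with $\mathscr C$ the class of cliques and $\mu=q$. Markov's inequality gives

$$p(f>t)\le e^{-t},\qquad q(f<-t)\le e^{-t}.$$

It suffices to find $B>1$ and $C$ such that, for all large $t$,

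$$\tau(Bt)\le\frac{\tau(t)}{2B}+Ce^{-t}.\tag{9}$$

Indeed (9) implies $t_k\tau(t_k)\to0$ along a sequence $t_k=B^kt_0$. Lemma 2(ii) then provides sets $A_k$ with $p(A_k)\to1$ and $\int_{A_k}(q-p)\log(q/p)\,dx\to0$. The integrand is nonnegative, so $q=p$ almost everywhere by Fatou's lemma.

To prove (9), fix $s\ge1$, and let $\theta$ be the constant $\theta_0$ of Lemma 3 for $d=3$ and $\eta=s^{-2}$. Take a representation of $f$, with $E_c$ and $\sigma$ as in that lemma, and suppose $\sigma\le\theta$. Terms written $o(\sigma)$ refer to $\sigma\to0$ with $s$ fixed, uniformly in $t$ and the representation. Put

$$T_v=\{p(E_c\mid X_v)>\theta\text{ for some }c\ni v\},\qquad S_v=\sum_{c\ni v}\varphi_c,\qquad t'=(N+2)t.$$

Since $p(T_v)\le\sigma/\theta$, inequality (3) gives

$$p(T_u\cap T_v)=o(\sigma)\quad(u\ne v),\qquad p(T_v\cap E_c)=o(\sigma)\quad(v\notin c).\tag{10}$$

*Step 1: bounds for $S_v$ on $T_v$.* If $S_v>t'$, then $f>t$ or some $E_c$ with $v\notin c$ occurs. So

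$$p(T_v,\ S_v>t')\le e^{-t}+o(\sigma).\tag{11}$$

We next show that

$$q(T_v,\ S_v<-t')\le2e^{-t}+o(\sigma).\tag{12}$$

Obtain $X^*$ from $X$ by drawing the coordinate $v$ afresh from its conditional law under $p$. Write $\mathbb P_p$ or $\mathbb P_q$ according to the law of $X$. Let $Z$ be the ratio of the marginal densities of $q$ and $p$ on $V\setminus\{v\}$, evaluated at $X$. Under $\mathbb P_q$, both $Ze^{-f(X)}$ and $e^{f(X^*)}/Z$ have mean one. Therefore, outside an event of probability at most $2e^{-t}$,

$$S_v(X)-S_v(X^*)=f(X)-f(X^*)\ge-2t.$$

Thus (12) follows once we show that $\mathbb P_q(X\in T_v,\,X^*\in E_c)=o(\sigma)$ for each $c\ni v$.

For $u\in\partial v$ put $R_u=X_u-K_{uv}K_{vv}^{-1}X_v$. Under both measures, each $R_u$ has a fixed Gaussian law and is independent of $X_v$. Because $p$ is Markov, there is a constant $\lambda$ such that $X_v^*-\lambda X_v$ is a linear combination of the $R_u$, $u\in\partial v$, plus independent nondegenerate Gaussian noise. Consider

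$$\Xi=\big((R_u)_{u\in c\setminus\{v\}},\ X_v^*-\lambda X_v\big).$$

Under $\mathbb P_p$ this vector is independent of $X_v$ and has a positive continuous density. Under $\mathbb P_q$ its conditional laws given $X_v$ are uniformly tight. They also have uniformly bounded densities, because $q_c=p_c$ and the noise is independent. Since $X_c^*$ is a function of $(X_v,\Xi)$, for each $\varepsilon>0$ there is a constant $C_\varepsilon$ with

$$\mathbb P_q(X\in T_v,\,X^*\in E_c)\le\varepsilon\,p(T_v)+C_\varepsilon\,\mathbb P_p(X\in T_v,\,X^*\in E_c).$$

Under $\mathbb P_p$, the vector $(X_v,X_c^*)$ is nonsingular Gaussian and $X^*$ has law $p$. By (3) the right-hand side is at most $\varepsilon\sigma/\theta+C_\varepsilon(\sigma/\theta)^{1+\gamma}$. This proves (12).

*Step 2: a new representation of $S_v$.* The sets $c\setminus\{v\}$, for $c\ni v$, have at most two elements. For almost every $x$, the conditional laws of $p$ and $q$ given $X_v=x$ have the same marginals on these sets. Proposition 1 thus applies to $S_v(x,\cdot)$ at level $t'$. Its constant $C_0$ can be taken independent of $v$, $x$ and $s$.

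The resulting representations can be chosen measurably in $x$, as follows. Consider the tuples $(z_c)_{c\ni v}$ of Borel functions on the spaces $\mathbb R^{c\setminus\{v\}}$ with $\sum z_c\equiv0$. They form a separable space for convergence in probability under the $p$-law of $R$. Fix a dense sequence in it. For fixed $x$, every representation of $S_v(x,\cdot)$ has the form $\varphi_c^v=\varphi_c+z_c(R_{c\setminus\{v\}})$. Choose the first member of the sequence for which

$$\sum_{c\ni v}p(|\varphi_c^v|>2st'\mid x)\le e^{-t}+C_0\Big\{s^{-2}\sum_{c\ni v}p(E_c\mid x)+p(S_v>t'\mid x)+q(S_v<-t'\mid x)\Big\}.$$

Such a member exists for almost every $x$, and its index is measurable. For the remaining $x$ take $z=0$. Integrating over $T_v$ and using (11) and (12), we obtain $S_v=\sum_{c\ni v}\varphi_c^v$ with

$$\sum_{c\ni v}p(T_v,\ |\varphi_c^v|>2st')\le C_0s^{-2}\sigma+o(\sigma)+Ce^{-t}.\tag{13}$$

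*Step 3: the remainder.* Let $\varphi_c^0$ equal $\varphi_c$ when no $T_v$ with $v\in c$ occurs, and zero otherwise. Put $f^0=\sum\varphi_c^0$.

If $f^0>Nt$, then $\varphi_c^0>t$ for some $c$. Either no $T_v$ occurs at all, in which case $f=f^0>t$, or $E_c\cap T_v$ occurs with $v\notin c$. By (10),

$$p(f^0>Nt)\le e^{-t}+o(\sigma).$$

The potentials $\varphi_c^0$ satisfy (5) with $d=3$, by the definition of $T_v$ and because $\sigma\le\theta$. Lemma 3 at level $Nt$ gives $f^0=\sum\psi_c$ with

$$\sum_cp(\psi_c>N^2t)\le s^{-2}\sigma+o(\sigma)+Ce^{-t}.\tag{14}$$

*Step 4: reassembly.* The function $\chi_c=\varphi_c-\varphi_c^0-\sum_{v\in c}1_{T_v}\varphi_c$ vanishes unless two of the events $T_v$ occur. The potentials

$$\tilde\varphi_c=\psi_c+\sum_{v\in c}1_{T_v}\varphi_c^v+\chi_c$$

sum to $f$. Note that $N^2t+6st'\le19N^2st$, and put $B=19N^3s$. From (10), (13), (14) and Lemma 2(i),

$$\tau(Bt)\le N(1+|V|C_0)s^{-2}\sigma+o(\sigma)+Ce^{-t}.$$

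Choose $s$ so large that the first term is at most $\sigma/(4B)$. For all sufficiently small $\sigma$ the second is also at most $\sigma/(4B)$. Since $\tau(t)\to0$, letting $\sigma$ decrease to $\tau(t)$ gives (9) for all large $t$. □

## 4. Cliques of four vertices

We first work on products of finite abelian groups. Until the last paragraph of this section, integrals and marginal densities refer to the uniform probability measure $P$.

The aim is to construct a positive density $g$ with uniform clique marginals, and a clique sum $F$ with $g\le e^F$ and $\int e^F$ bounded. At each finite stage, only part of a density with the correct marginals lies under $e^F$. The mass of the other part tends to zero geometrically. The required Markov density is then obtained from $e^F$ by I-projection.

### 4.1. The graph

Let $n=10^4$. Take a star with hub $\alpha$ and leaves $\alpha_1,\dots,\alpha_n$, and another with hub $\beta$ and leaves $\beta_1,\dots,\beta_n$. Their $2n$ edges are called *spokes*. Join every vertex of the first star to every vertex of the second, except that $\alpha$ and $\beta$ are not joined.

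Add eight *auxiliary* vertices. Join $z_1,z_2$ to all vertices of the first star, and $z_3,z_4$ to all vertices of the second. Join each of $y_1,\dots,y_4$ to all vertices of both stars and to each $z_k$. This is $G_0$. Its cliques are

$$\{\alpha,\alpha_j,\beta_l,y_i\},\qquad\{\alpha,\alpha_j,z_k,y_i\}\quad(k=1,2),$$

$$\{\beta,\beta_j,\alpha_l,y_i\},\qquad\{\beta,\beta_j,z_k,y_i\}\quad(k=3,4).$$

Each contains exactly one spoke.

Let the star vertices take values in a finite abelian group $A$, and the auxiliary vertices in another. For a spoke $e$ let $D_e$ be the value at its leaf minus the value at its hub, and put $D=(D_e)\in A^{2n}$. Under $P$, the two hub values, the $D_e$ and the auxiliary values are independent. As no clique contains both hubs, any function $\rho$ of $D$ satisfies

$$\rho_c=\rho_e=\mathbb E(\rho\mid D_e)\qquad\text{when the clique }c\text{ contains the spoke }e.\tag{15}$$

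Let $\mathscr F^\alpha$ consist of the sums of functions each depending only on a set $\{\alpha,\beta_l,y_i\}$ or $\{\alpha,z_k,y_i\}$, $k=1,2$. Define $\mathscr F^\beta$ symmetrically. Call $F$ *admissible* if

$$F(x)=\sum_e\Phi_{e,D_e(x)}(x),$$

where, for each spoke $e$ and each $\xi\in A$, the function $\Phi_{e,\xi}$ belongs to $\mathscr F^\alpha$ or $\mathscr F^\beta$ according to the hub of $e$. An admissible function is a clique sum. Moreover, for each $d\in A^{2n}$ there are $\Phi_d^\alpha\in\mathscr F^\alpha$ and $\Phi_d^\beta\in\mathscr F^\beta$ with

$$F=\Phi_d^\alpha+\Phi_d^\beta\qquad\text{on }\{D=d\}.\tag{16}$$

### 4.2. The auxiliary variables

The auxiliary variables will jointly encode a pair of integers $u$, while their marginals on edges hardly depend on $u$. In this subsection we denote their values by $(y,z)\in\mathbb Z_M^8$. For a function $\pi$ on this space put

$$H\pi=\sum_{i,k}\pi_{\{y_i,z_k\}}-3\sum_i\pi_{\{y_i\}}-3\sum_k\pi_{\{z_k\}}+9\int\pi .$$

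This is the mean of $\pi$, plus its eight main effects, plus its sixteen $y$–$z$ interactions. Hence $H\pi$ and $\pi$ have the same marginal on every pair $\{y_i,z_k\}$.

**LEMMA 4.** *Let $U\ge1$ be an integer, and let $M\ge10^5U$ be a multiple of $5$. For $s\in\{0,\dots,4\}^2$ and $u\in\{0,\dots,U\}^2$ there are functions $\pi_{s,u}$, and nonnegative integer-valued functions $Q^\alpha_{s,u}$ and $Q^\beta_{s,u}$, on $\mathbb Z_M^8$ with the following properties.*

(i) *We have $0\le\pi_{s,u}\le M^6$ and*

$$\sum_sH\pi_{s,u}=1,\qquad|H\pi_{s,0}|\le25,\qquad|H(\pi_{s,u}-\pi_{s,0})|\le1/400 .$$

(ii) *Both $Q^\alpha_{s,u}$ and $Q^\beta_{s,u}$ vanish wherever $\pi_{s,u}>0$.*

(iii) *Each of the events $Q^\alpha_{s,u}=0$ and $Q^\beta_{s',u}=0$ implies $(y_1-y_2,\,y_3-y_4)=2u$ in $\mathbb Z_M^2$, an equation which determines $u$. Each has probability at most $M^{-4}$, and their intersection has probability at most $M^{-6}$.*

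(iv) *For fixed $s$, $Q^\alpha_{s,u}$ is a sum of terms each involving at most one $y_i$ and at most one of $z_1,z_2,u_1,u_2$. The same holds for $Q^\beta_{s,u}$ with $z_3,z_4$ in place of $z_1,z_2$.*

**PROOF.** Let $\Gamma_u$ be the set of $M^2$ points with $z_3=z_1$, $z_4=z_2$ and

$$y_1=z_1+z_2+u_1,\quad y_2=z_1+z_2-u_1,\quad y_3=z_1-z_2+u_2,\quad y_4=z_1-z_2-u_2.$$

With $|\cdot|$ denoting distance from zero in $\mathbb Z_M$, put

$$\pi_{s,u}=M^6\,1_{\Gamma_u}\prod_{k=1}^2\Big(1-\frac5M\Big|z_k-\frac{s_kM}5\Big|\Big)^+ .$$

The 25 products form a partition of unity, and each pair $(y_i,z_k)$ parametrises $\Gamma_u$. So the marginal of $\pi_{s,u}$ on such a pair is the product evaluated at the corresponding point of $\Gamma_u$. These marginals lie in $[0,1]$ and sum to one over $s$. They change by at most $5U/M$ when $u$ is replaced by $0$. The smaller marginals are averages of these. This gives (i), the last bound being $49\cdot5U/M\le1/400$.

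Given $s$, centre $z_1,z_3$ at $s_1M/5$ and $z_2,z_4$ at $s_2M/5$. Centre $y_1,y_2$ at $(s_1+s_2)M/5$ and $y_3,y_4$ at $(s_1-s_2)M/5$. A bar denotes the integer representative in $(-M/2,M/2]$ of the centred value. Define

$$\begin{aligned}Q^\alpha_{s,u}={}&(\bar y_1-\bar z_1-\bar z_2-u_1)^2+(\bar y_2-\bar z_1-\bar z_2+u_1)^2\\&+(\bar y_3-\bar z_1+\bar z_2-u_2)^2+(\bar y_4-\bar z_1+\bar z_2+u_2)^2,\end{aligned}$$

and define $Q^\beta_{s,u}$ likewise with $z_3,z_4$.

Where $\pi_{s,u}>0$ we have $|\bar z_k|<M/5$. Since $U\le M/10$, the congruences defining $\Gamma_u$ then hold as equations between the barred integers. This proves (ii).

The equation $Q^\alpha_{s,u}=0$ gives the stated differences and determines $y$ from $(z_1,z_2)$, and similarly for $Q^\beta_{s',u}=0$. The latter equation also determines $(z_3,z_4)$ from $y$. This proves (iii).

On expanding the squares, the products $\bar z_1\bar z_2$ and $\bar z_ku_l$ cancel, which proves (iv). □

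The cancellation of $\bar z_1\bar z_2$ is the familiar device for building positive semidefinite forms on a four-cycle [see Agler et al. (1988)].

### 4.3. The inductive step

A *stage* consists of groups as in Section 4.1, nonnegative functions $g$ and $h$, a nonnegative rational-valued function $\rho$ of $D$, and an admissible $F$, such that

$$(g+h)_c=1\ \text{ for every clique }c,\qquad \tfrac12\rho\le h\le\tfrac32\rho,\qquad g\le e^F.\tag{17}$$

Put $\lambda=(1+1/n)/100$ and $t_e=25\lambda\rho_e$. Since $\rho_e\le2h_e\le2$, we have $t_e<0.51$.

**LEMMA 5.** *Given a stage and $0<\varepsilon\le\frac12$, there is a stage $(g',h',\rho',F')$ whose groups are obtained by adjoining a cyclic factor to each of the old ones. For each spoke $e$ there is an event "$e$ is marked" which depends only on the enlarged difference $D'_e$ and has conditional probability $t_e$ given the old coordinates. Furthermore:*

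(i) *$\int\rho'\le\frac12\int\rho$, and $\rho'_e\le\rho_e/\{4(1-t_e)\}$ where $e$ is unmarked;*

(ii) *$\int e^{F'}\le e^\varepsilon\big(\int e^F+1250\int\rho+\varepsilon\big)$;*

(iii) *$g'>0$ everywhere, and where no spoke is marked,*

$$g'\ge(1-\varepsilon)g,\qquad F'=F+\varepsilon-\sum_e\log(1-t_e).$$

**PROOF.** Throughout, $x$ and $D$ refer to the old coordinates.

*Labels.* Each spoke receives a label $L_e$. This is either $0$ or a pair $(d,s)$, where $d\in A^{2n}$, $\rho(d)>0$ and $s\in\{0,\dots,4\}^2$. We require

$$P\{L_e=(d,s)\mid D_e\}=\lambda\,\rho(d)\,P(D=d\mid D_e).\tag{18}$$

These numbers are rational and sum to $t_e$. After adjoining to $A$ a cyclic group whose order is a common denominator, we can therefore take $L_e$ to be a function of $D'_e$. Call $e$ marked if $L_e\ne0$.

For a label vector $\ell$ of positive conditional probability given $D$, put

$$\kappa_\ell=\prod_e\frac{1\{L_e=\ell_e\}}{P(L_e=\ell_e\mid D_e)}.$$

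For fixed $x$, this is a probability density in the new star coordinates. We need three kinds of label vector:

- for $\kappa_0$, all labels are $0$;
- for $\kappa_{j,s}$, the $j$th spoke of each star has label $(D,s)$ and the others have label $0$;
- for $\kappa_{*,s}$, every spoke has label $(D,s)$.

The last two functions are taken to be zero where $\rho(D)=0$.

Choose $U$ and injections $\iota_1:A\times\{1,\dots,n\}\times A^{2n}\to\{0,\dots,U\}$ and $\iota_2:A\to\{0,\dots,U\}$. Put

$$u(\xi,\xi',j,d)=\big(\iota_1(\xi,j,d),\,\iota_2(\xi')\big),\qquad u^j=u(x_\alpha,x_\beta,j,D).$$

Adjoin $\mathbb Z_M$ to the auxiliary group, with $M$ as in Lemma 4 and to be fixed below. The functions of that lemma are evaluated at the new auxiliary coordinates.

*Densities.* Let $\omega=(h-\rho/2)/(1-1/n)$, so that $0\le\omega\le2\rho$. Define

$$\tilde g=g\kappa_0+\frac\omega n\sum_{j,s}\kappa_{j,s}\,\pi_{s,u^j},$$

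$$\tilde h=\sum_s\kappa_{*,s}\Big\{\frac\rho{100}-\frac\omega nH\pi_{s,0}\Big\}+\sum_{j,s}\kappa_{j,s}\Big\{\frac\rho{100n}-\frac\omega nH(\pi_{s,u^j}-\pi_{s,0})\Big\},$$

$$\tilde\rho=\frac\rho{100}\sum_s\kappa_{*,s}+\frac\rho{100n}\sum_{j,s}\kappa_{j,s}.$$

Lemma 4(i) gives $\frac12\tilde\rho\le\tilde h\le\frac32\tilde\rho$, term by term. The function $\tilde\rho$ is a rational-valued function of $D'$, and $\int\tilde\rho=\frac12\int\rho$. Where $e$ is unmarked, only $25(n-1)$ terms contribute to $\tilde\rho_e$, each giving $\rho_e/\{100n(1-t_e)\}$. So $\tilde\rho$ satisfies (i).

*Marginals.* Fix a clique $c$ with spoke $e$, and integrate $\tilde g+\tilde h$ over the new auxiliary coordinates outside $c$. This integration does not distinguish $\pi$ from $H\pi$. After it, the coefficients of those $\kappa$'s which give $e$ the label $(D,s)$ add up to $\lambda\rho$. The coefficients of all the $\kappa$'s add up to

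$$g+\omega+\Big(\frac\rho4-\frac\omega n\Big)+\frac\rho4=g+h.$$

Hence the coefficients of those which give $e$ the label $0$ add up to $g+h-25\lambda\rho$.

Next integrate over the new star coordinates outside $c$. The other hub lies outside $c$, so this reduces each $\kappa_\ell$ to its factor for $e$.

Finally integrate over the old coordinates outside $c$. By (15) and (18), the result on $\{L_e=(d,s)\}$ is

$$\frac{\lambda\rho(d)P(D=d\mid D_e)}{P\{L_e=(d,s)\mid D_e\}}=1.$$

On $\{L_e=0\}$ it is $(1-25\lambda\rho_e)/(1-t_e)=1$. Thus $\tilde g+\tilde h$ has uniform clique marginals.

*Potentials.* Write $d_{\alpha l}$ and $d_{\beta l}$ for the entries of $d$ at the $l$th spokes of the two stars, and let $T>0$. If $e=\{\alpha,\alpha_j\}$ has label $(d,s)$, put

$$\Psi_e=\tfrac12\log\frac{2M^6\rho(d)}n-\Phi_d^\alpha-T\sum_{l=1}^nQ^\alpha_{s,\,u(x_\alpha,\ x_{\beta_l}-d_{\beta l},\ j,\ d)}.$$

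If $e=\{\beta,\beta_j\}$ has label $(d,s)$, put

$$\Psi_e=\tfrac12\log\frac{2M^6\rho(d)}n-\Phi_d^\beta-T\sum_{l=1}^nQ^\beta_{s,\,u(x_{\alpha_l}-d_{\alpha l},\ x_\beta,\ j,\ d)}.$$

For an unmarked spoke put $\Psi_e=0$. On the set where the label vector is $\ell$, define

$$\tilde F=F+\sum_e\big\{\Psi_e-\log P(L_e=\ell_e\mid D_e)\big\}.$$

Each label is a function of $D'_e$, so Lemma 4(iv) shows that $\tilde F$ is admissible.

Where no spoke is marked, $e^{\tilde F}=e^F\kappa_0$. Where $\kappa_{j,s}\pi_{s,u^j}>0$, all the $Q$'s which appear vanish by Lemma 4(ii). There (16) gives $e^{\tilde F}=2M^6\rho\,\kappa_{j,s}/n$. These sets are disjoint and cover the support of $\tilde g$, so $\tilde g\le e^{\tilde F}$.

*Total mass.* Integrating out the new star coordinates gives

$$\int e^{\tilde F}=\int e^F\sum_\ell\exp\Big(\sum_e\Psi_e\Big),\tag{19}$$

where $\ell$ runs over the label vectors possible at $x$. The term $\ell=0$ contributes $\int e^F$. In the other terms, consider first the points at which every $Q$ that appears is zero.

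If exactly one spoke is marked, the integrand is $O(M^3)$ and the set has probability at most $M^{-4}$. The number of labels and the implied constant do not depend on $M$ or $T$. Fix $M$ so that these terms contribute at most $\varepsilon/2$.

If two or more spokes are marked, Lemma 4(iii) shows that all the codes $u$ which appear are equal. The marked spokes therefore share one index $j$ and one vector $d$, so they are precisely the two $j$th spokes. Comparing their codes gives

$$x_{\alpha_l}-d_{\alpha l}=x_\alpha,\qquad x_{\beta_l}-d_{\beta l}=x_\beta\qquad\text{for all }l.$$

Thus $d=D$, and by (16) the integrand is $2M^6\rho(D)/n$. For each $x$ there are at most $25^2n$ such label vectors, each on a set of probability at most $M^{-6}$. Together they contribute at most $1250\int\rho$.

At all remaining points some $Q$ is at least one. Their contribution to (19) is at most $\varepsilon/2$ once $T$ is large enough. Hence

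$$\int e^{\tilde F}\le\int e^F+1250\int\rho+\varepsilon .$$

*Positivity.* Choose a rational $\delta$ with $0<\delta\le\varepsilon\min(1,\min e^{\tilde F})$, and put

$$g'=(1-\delta)\tilde g+\delta,\qquad h'=(1-\delta)\tilde h,\qquad\rho'=(1-\delta)\tilde\rho,\qquad F'=\tilde F+\varepsilon .$$

Then $g'\le(1+\varepsilon)e^{\tilde F}\le e^{F'}$. The rest of (17) and assertions (i)–(iii) follow from what has been shown. □

### 4.4. Proof of Theorem 2

Let $\Theta>1$. Start from trivial groups with

$$g^{(0)}=0,\qquad h^{(0)}=\rho^{(0)}=1,\qquad F^{(0)}=-\Theta.$$

Apply Lemma 5 repeatedly, using $\varepsilon_k=2^{-k-1}$ to pass from stage $k$ to stage $k+1$. Regard all functions as defined on the infinite product of the adjoined groups, with its uniform measure $P$. We have $\int\rho^{(k)}\le2^{-k}$.

*The limit of the potentials.* A given spoke is marked at step $k$ with probability $\int t_e^{(k)}\le2^{-k}$. Almost surely, therefore, there are only finitely many marks and $\sum_{k,e}t_e^{(k)}<\infty$. By Lemma 5(iii), $F^{(k)}$ converges almost everywhere to a finite limit $F$. By Lemma 1 we may take $F$ to be a clique sum. Lemma 5(ii) and Fatou's lemma give

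$$\int e^F\le e\,(1+2500+1)<10^4.\tag{20}$$

*The limit of the densities.* The marginal of $g^{(k)}$ on each spoke is at most one. So Lemma 5(iii) yields

$$\int\big(g^{(k)}-g^{(k+1)}\big)^+\le\varepsilon_k+2n\,2^{-k}.$$

Also $0\le1-\int g^{(k)}=\int h^{(k)}\le\frac32\,2^{-k}$. It follows that $\sum_k\int|g^{(k+1)}-g^{(k)}|<\infty$. Hence $g^{(k)}$ converges, almost everywhere and in $L^1$, to a density $g\le e^F$ with uniform clique marginals.

For $k\ge1$ each $g^{(k)}$ is positive, and after the last mark $g^{(k+1)}\ge(1-\varepsilon_k)g^{(k)}$. Therefore $g>0$ almost everywhere.

*A set on which $e^F$ is small.* Let $E$ be the event that no spoke is ever marked. As long as $e$ has not been marked, induction with Lemma 5(i) gives $\rho_e^{(k)}\le2^{-k}$ and $t_e^{(k)}\le0.26\cdot2^{-k}$. So $e$ is never marked with probability at least $1/3$. Different spokes are independent under $P$. Together with Lemma 5(iii) and Fatou's lemma, this gives

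$$P(E)\ge3^{-2n},\qquad\int_Ee^F\le e^{1-\Theta}.\tag{21}$$

*The I-projection.* Let $r=e^F/\int e^F$, and write $\mathscr I(m|r)=\int m\log(m/r)$. The probability measures with uniform clique marginals form a convex set which is closed in variation. This set contains $g$, and $\mathscr I(g|r)<\infty$. By Theorems 2.1 and 2.2 of Csiszár (1975), it contains a minimiser $m$ of $\mathscr I(\cdot|r)$, and

$$\mathscr I(g|r)\ge\mathscr I(g|m)+\mathscr I(m|r).$$

In particular $\mathscr I(g|m)<\infty$, so $m>0$ almost everywhere.

We now use the argument of Csiszár's Theorem 3.1. Let $w$ be bounded, with $\int w\varphi m=0$ for every bounded function $\varphi$ of a single clique. Then $m(1+\delta w)$ has uniform clique marginals, and is a density for small $|\delta|$. Differentiating at $\delta=0$ gives $\int w\,m\log(m/r)=0$.

By the Hahn–Banach theorem, $\log(m/r)$ is a limit of clique sums in $L^1(m)$. A subsequence converges $P$-almost everywhere, because $m>0$. By Lemma 1, $\log m$ agrees almost everywhere with a clique sum.

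Since $m$ is the minimiser, $\int m\log(me^{-F})\le\int g\log(ge^{-F})\le0$. Apply Jensen's inequality on $E$ and on its complement. With (20) and (21) this gives

$$0\ge(\Theta-1)\,m(E)-\log2-\log10^4 .$$

Thus $m(E)\le10/(\Theta-1)$. For large $\Theta$ this is less than $3^{-2n}$, and so $m(E)\ne P(E)$.

*Passage to Gaussian variables.* Take $J$ independent copies of the configuration, and group the $J$ values at each vertex into one. The density $m^{\otimes J}$ has uniform clique marginals, and its logarithm is a clique sum. By the law of large numbers, for large $J$ some set has probability greater than $1-\varepsilon$ under $m^{\otimes J}$ and less than $\varepsilon$ under the uniform measure.

For each vertex $v$ choose an even Borel map $\psi_v$ on $\mathbb R$ which carries $N(0,1)$ to the uniform measure at $v$. Put

$$q(x)=p(x)\,m^{\otimes J}\big((\psi_v(x_v))_{v\in V}\big).$$

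After modification on a null set this is a Markov density over $G_0$, and $q_c=p_c$ for every clique. It is invariant under a change of sign of any coordinate, so it has mean zero and covariance matrix $I$. As $q\ne p$, it is not Gaussian. The inverse image of the set just found completes the proof of (ii). □

## 5. Remarks on I-divergence and on other graphs

The uniqueness proof of Speed and Kiiveri uses a Pythagorean identity for the I-divergence. For two Markov densities with the same clique marginals, the corresponding identity would be $\mathscr I(p|q)+\mathscr I(q|p)=0$. Theorem 1 establishes it when $p$ is Gaussian and cliques have at most three vertices.

For the densities of Theorem 2, by contrast, $\mathscr I(p|q)=\infty$. Otherwise $\log(q/p)$ would be integrable under the product measure $p$. Formula (2) would then provide integrable potentials, and the identity would force $q=p$. These densities are not the maximum entropy densities for their marginals. Nor does Kullback's (1968) scaling procedure, started at $p$, recover them from their marginals, since it never moves.

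Each theorem extends to further graphs. Suppose that $G$ is obtained by gluing graphs on $a$ and $b$ along the complete set $a\cap b$. A Markov density then satisfies $q=q_aq_b/q_{a\cap b}$, with $q_a$ and $q_b$ Markov over the two pieces. So the conclusion of Theorem 1 holds for every graph assembled in this way from complete graphs and graphs with cliques of at most three vertices. In the other direction, adjoining independent standard normal variables extends Theorem 2 to every graph containing $G_0$ as an induced subgraph.

We have not tried to make $G_0$ small, and we have no characterisation of the individual graphs on which Gaussian clique marginals force a Gaussian density. We also do not know whether a density as in Theorem 2 can be continuous and everywhere positive.

## REFERENCES

AGLER, J., HELTON, J. W., MCCULLOUGH, S. and RODMAN, L. (1988). Positive semidefinite matrices with a given sparsity pattern. *Linear Algebra Appl.* **107** 101–149.

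BEURLING, A. (1960). An automorphism of product measures. *Ann. of Math.* **72** 189–200.

CSISZÁR, I. (1975). I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* **3** 146–158.

DAWID, A. P. and LAURITZEN, S. L. (1993). Hyper Markov laws in the statistical analysis of decomposable graphical models. *Ann. Statist.* **21** 1272–1317.

DEMPSTER, A. P. (1972). Covariance selection. *Biometrics* **28** 157–175.

HØJSGAARD, S. and LAURITZEN, S. (2021). On some algorithms for estimation in Gaussian graphical models. arXiv:2112.10388.

JANSON, S. (1997). *Gaussian Hilbert Spaces.* Cambridge Univ. Press.

KULLBACK, S. (1968). Probability densities with given marginals. *Ann. Math. Statist.* **39** 1236–1243.

LAURITZEN, S. L. (1996). *Graphical Models.* Oxford Univ. Press.

MOUSSOURIS, J. (1974). Gibbs and Markov random systems with constraints. *J. Statist. Phys.* **10** 11–33.

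NELSON, E. (1973). The free Markoff field. *J. Funct. Anal.* **12** 211–227.

RÜSCHENDORF, L. and THOMSEN, W. (1993). Note on the Schrödinger equation and I-projections. *Statist. Probab. Lett.* **17** 369–375.

SIMONS, G. (1977). An unexpected expectation. *Ann. Probab.* **5** 157–158.

SPEED, T. P. and KIIVERI, H. T. (1986). Gaussian Markov distributions over finite graphs. *Ann. Statist.* **14** 138–150.

STOYANOV, J. (1987). *Counterexamples in Probability.* Wiley, Chichester.

UHLER, C. (2017). Gaussian graphical models: an algebraic and geometric perspective. arXiv:1707.04345.
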